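# The connections of large perceptrons trained with weak noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We calculate the connections produced by the ordinary stochastic perceptron rule when it is trained on an extensive number of binary prototypes, whose $N$ components are flipped with a probability $q$ that tends to zero. Suppose that $q\ln N\to0$, that the prototypes are well conditioned, and that the task can be performed with bounded connections and margins of order $\sqrt N$. We prove that the rule then attains asymptotically the best error exponent of any perceptron. If $q\sqrt N$ stays away from zero, its connections are asymptotically proportional to the inverse hyperbolic sine of a weighted Hebb rule. For unbiased random prototypes with random outputs, at any load below capacity, both statements hold for every $q\to0$, and we obtain the limiting distribution of the connections. In this case Gardner's maximally stable connections are reached if and only if $q\sqrt N\to\infty$. For $q\sqrt N\to0$ a finite fraction of the connections condenses on two extreme values, although the rule imposes no bound on them.

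## 1. Introduction

The perceptron convergence theorem [1, 2] guarantees that a linearly separable task will be learned, but it does not say which connections will be found. Wiegerinck and Coolen [3] asked for a method to calculate them. Their main example was training with noise [4], in which the perceptron sees corrupted copies of $p=\alpha N$ prototypes. From the fixed-point equation of the rule they obtained a weighted Hebb rule, which in the limit of zero noise gives Gardner's maximally stable connections [5]. A replica calculation by Wong and Sherrington [6] leads to the same limit.

These arguments leave two difficulties. First, the noisy task is not separable, so the rule has no fixed point. Its fluctuations cannot be removed by a small learning parameter, which only rescales the connections. Second, the effect of the noise is taken to be Gaussian. At weak noise, however, learning is driven by rare errors, for which this approximation may fail.

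Later work deals with neighbouring questions. Mistake bounds are available for non-separable tasks [7]. Maximal stability is reached by selecting the worst pattern [8], or by gradient descent on an exponential cost [9]. Averaging a cost over input noise produces a regularizer [10, 11], and the margins forced by finitely many noisy copies have been bounded [12]. For Gaussian patterns, stability optimization has been solved rigorously under various constraints [13–15], and there are universality results for other patterns [16, 17]. As far as we know, the connections that the stochastic rule itself produces under flip noise have not been determined.

In this paper we determine them for weak noise. Section 2 gives a convergence theorem for the *logarithm* of the error rate, which requires no separability. In section 3 we obtain an explicit expression for the connections, for any task that satisfies three deterministic conditions, provided $q\ln N\to0$ and $q\sqrt N$ stays away from zero. Section 4 treats random patterns with $\alpha<2$ and any $q\to0$. It confirms the zero-noise conclusion of [3, 6] when $N\to\infty$ is taken first. It also shows that this conclusion fails for $q=O(N^{-1/2})$, so that the two limits do not commute.

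## 2. The perceptron rule on a non-separable task

A task $T$ assigns outputs $\pm1$ to the prototypes $\xi^1,\dots,\xi^p\in\{-1,1\}^N$. We absorb the outputs into the patterns $\zeta^\mu=T(\xi^\mu)\xi^\mu$. An example $s$ is obtained by drawing $\mu$ uniformly and flipping each component of $\zeta^\mu$ independently with probability $q\in(0,\frac12)$. Starting from $J=0$, independent examples are presented and the rule makes the correction

$$J\to J+s\qquad\text{if }J\cdot s\le0. \tag{1}$$

We write $J(t)$ for the connections after $t$ presentations, $J_m$ for those after $m$ corrections, and $\hat J=J/|J|$. Averages over one example are denoted by $\langle\cdots\rangle$, and other expectations by $\mathbb E$. The error rate and the error exponent are

$$\epsilon(J)=\mathrm{Prob}(J\cdot s\le0),\qquad I(J)=-\ln\epsilon(J).$$

A subscript $\mu$ indicates that the pattern is held fixed.

By the perceptron cycling theorem [2, 18], the connections stay bounded whenever the examples come from a finite set. Thus $J(t)$ is a finite Markov chain. It has a positive holding probability at every $J\ne0$, so it converges in law to a random vector $J(\infty)$.

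**Theorem 1.** *Let $s$ have any strictly positive distribution on $\{-1,1\}^N$, and let $w\in\mathbb R^N$ and $f$ satisfy $\langle e^{-w\cdot s}\rangle\le e^{-f}$. Then*

$$\frac1M\sum_{m<M}\mathbb E\,I(J_m)\ge f-|w|\sqrt{N/M}, \tag{2}$$

$$\frac1t\sum_{t'<t}\mathbb E\,\epsilon(J(t'))\le e^{1-f}\qquad\text{for }t\ge N|w|^2e^f, \tag{3}$$

$$\mathbb E\,\epsilon(J(\infty))\le\langle(1-w\cdot s)_+\rangle\le e^{-f}. \tag{4}$$

Inequalities (3) and (4) are versions of known mistake bounds [7]. Inequality (2) shows that even an exponentially small error rate can be reached with few corrections.

*Proof.* A correction increases $|J|^2$ by at most $N$. The example responsible for it is distributed as $s$ conditioned on an error. Jensen's inequality therefore gives

$$\langle w\cdot s\mid\text{error}\rangle\ge-\ln\langle e^{-w\cdot s}\mid\text{error}\rangle\ge f+\ln\epsilon(J). \tag{5}$$

Summing over the corrections and using $w\cdot J_M\le|w|\sqrt{NM}$ proves (2).

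Let $\bar\epsilon$ be the left-hand side of (3). The expected number of corrections in $t$ presentations is $t\bar\epsilon$. By (5) and the convexity of $\epsilon\ln\epsilon$,

$$|w|\sqrt{Nt\bar\epsilon}\ge\mathbb E\,w\cdot J(t)\ge t\bar\epsilon\,(f+\ln\bar\epsilon).$$

If $\bar\epsilon\ge e^{-f}$, then $t\bar\epsilon\ge N|w|^2$ and hence $f+\ln\bar\epsilon\le1$. This proves (3).

In the stationary state the mean increment of $J$ vanishes, which is the fixed-point equation of [3] in averaged form. Hence $\mathbb E\,\epsilon=\mathbb E\langle(1-w\cdot s)\mathbf 1_{\rm error}\rangle$, and (4) follows. ∎

This already describes the limit of zero noise at fixed $N$. Define the *radius* $\rho(J)$ as the largest integer such that $J\cdot s>0$ for all $s$ within Hamming distance $\rho(J)$ of a pattern. Put $\rho(J)=-1$ if some pattern is misclassified, and let $\rho_{\max}=\max_J\rho(J)$.

**Corollary.** *For any fixed linearly separable patterns, $\rho(J(\infty))=\rho_{\max}$ with probability $1-O(q)$ as $q\to0$.*

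*Proof.* Choose $w$ with $w\cdot s\ge1$ within distance $\rho_{\max}$ of the patterns. By (4), the mean error rate is $O(q^{\rho_{\max}+1})$. On the other hand, $\rho(J)<\rho_{\max}$ implies $\epsilon(J)\ge q^{\rho_{\max}}(1-q)^N/p$. Now apply Markov's inequality. ∎

## 3. Arbitrary tasks

In this section the patterns are deterministic and $p$ is of order $N$. We let

$$N\to\infty,\qquad q\to0,\qquad q\sqrt N\to\lambda\in[0,\infty].$$

The last limit can always be arranged by passing to subsequences. The letter $C$ denotes constants independent of $N$.

### 3.1. An expression for the connections

Put $a=1-2q=\tanh\beta$. The exponential cost factorizes over the inputs, as in [11]:

$$F_\mu(w)\equiv-\ln\langle e^{-w\cdot s}\rangle_\mu=\sum_i\ln\frac{\cosh\beta}{\cosh(\beta\zeta_i^\mu-w_i)}. \tag{6}$$

The function $\min_\mu F_\mu$ is strictly concave and tends to $-\infty$ at infinity. Let $w^*$ be its maximizer and $F^*$ its maximum. By Markov's inequality, $I(w^*)\ge F^*$.

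At the maximum we have $\sum_\mu\pi_\mu\nabla F_\mu=0$, for embedding strengths $\pi_\mu\ge0$ that sum to one and vanish unless $F_\mu(w^*)=F^*$. Since

$$\frac{\partial F_\mu}{\partial w_i}=\frac{\zeta_i^\mu\sinh2\beta-\sinh2w_i}{\cosh2\beta+\cosh2w_i},$$

this condition can be solved:

$$w_i^*=\frac12\,\mathrm{arsinh}\left[\frac{1-2q}{2q(1-q)}\sum_\mu\pi_\mu T(\xi^\mu)\,\xi_i^\mu\right]. \tag{7}$$

We will compare (7) with the *trained connections*. This term refers to any one of the following random vectors:

- $J_m$, with $m$ uniform in $\{0,\dots,M-1\}$, where $M/N\to\infty$ arbitrarily slowly;
- $J(t')$, with $t'$ uniform in $\{0,\dots,t-1\}$, where $t\ge N|w^*|^2e^{F^*}$;
- the stationary vector $J(\infty)$.

Let $X$ be the $p\times N$ matrix with rows $\zeta^\mu/\sqrt N$. On both $\mathbb R^N$ and $\mathbb R^p$ we use

$$(x,y)=\frac{x\cdot y}N,\qquad\|x\|^2=(x,x),\qquad\|x\|_1=\frac1N\sum_i|x_i|.$$

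Inequalities between vectors are meant componentwise. Our conditions on the task are:

- (A1) $\|Xx\|\le C\|x\|$ for all $x$;
- (A2) $\|y\|\le C(\|X^{\sf T}y\|_1+\|y\|_1)$ for all $y$;
- (A3) some $x\in[-1,1]^N$ satisfies $Xx\ge1/C$.

The first two do not depend on the outputs. For unbiased random prototypes they hold with probability tending to one, simultaneously for all $2^p$ tasks (appendix B). Finally, let $J^G$ be Gardner's unit vector, which maximizes the stability $\min_\mu\hat J\cdot\zeta^\mu$.

**Theorem 2.** *Assume (A1)–(A3) and $q\ln N\to0$. Then $\max_JI(J)=(1+o(1))F^*$. The trained connections $J$ have the following properties, in probability.*

*(a) $I(J)/F^*\to1$.*

*(b) If $\lambda>0$, then $|\hat J-\hat w^*|\to0$. If in addition $\max_i|J_i^G|=o(q)$, then $|\hat J-J^G|\to0$.*

*(c) If $\lambda=0$, then $|\hat J-\hat x|\to0$ for some $x\in[-1,1]^N$ that maximizes $\min_\mu(Xx)_\mu$ over this cube up to $o(1)$.*

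### 3.2. A change of variables

Define $u_i\in(-\beta,\beta)$ by $\tanh u_i=a\tanh w_i$. The identity

$$\cosh w_i-a\zeta_i^\mu\sinh w_i=e^{-\zeta_i^\mu u_i}\cosh w_i/\cosh u_i$$

turns (6) into a linear term minus a penalty that is the same for all patterns:

$$F_\mu(w)=\zeta^\mu\cdot u-\sum_i\psi(u_i),\qquad\psi(u)=-\frac12\ln\left[1-\frac{\sinh^2u}{\sinh^2\beta}\right]. \tag{8}$$

Jensen's inequality for one input gives $\pm u_i-\psi(u_i)\le\pm aw_i$, that is

$$|aw_i-u_i|\le\psi(u_i). \tag{9}$$

We choose a scale $c$ and a limiting penalty $V$ as follows.

| Regime | $c$ | $V(x)$ |
|---|---|---|
| $\lambda=\infty$ | $1/(q\sqrt N)$ | $2x^2$ |
| $0<\lambda<\infty$ | $1$ | $2\lambda\sinh^2x$ |
| $\lambda=0$ | $-\frac12\ln(q\sqrt N)$ | $0$ on $[-1,1]$, $\infty$ elsewhere |

Put $S=c\sqrt N$, $x=u/c$ and $V_N(x)=N\psi(cx)/S$. With a bar denoting the average over the components,

$$F_\mu(w)/S=(Xx)_\mu-\bar V_N(x). \tag{10}$$

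The function $\psi$ is a power series in $u^2$ with positive coefficients. It satisfies $\psi(u)\ge2q\sinh^2u$, with asymptotic equality when the right-hand side tends to zero. Substituting the three values of $c$ gives the following facts.

- (V1) $V_N\to V$ uniformly on bounded sets where $V$ is finite. Moreover, $\liminf V_N(x_N)\ge V(x)$ whenever $x_N\to x$.
- (V2) If $\lambda>0$, then $V_N''\ge1/C$, and if $\lambda=\infty$, then $V_N\ge V$. If $\lambda=0$, then $V_N(x)/x^2\to\infty$ uniformly on $|x|\ge1+\delta$, for each $\delta>0$. In all cases $V_N(x)\ge x^2/C-C$.
- (V3) $L\equiv\ln(1/q)=o(S)$. Consequently $|x_i|<\beta/c=o(\sqrt N)$.

Suppose that $F_\mu(w)\ge0$ for at least half of the patterns. Then (10) and (A1) give $\bar V_N(x)\le C\|x\|$. By (V2) and (9),

$$\|x\|\le C,\qquad\bar V_N(x)\le C,\qquad|w|\le CS. \tag{11}$$

In particular (11) holds for $w^*$.

If these patterns even have $F_\mu(w)\ge S/C$, then also $\|x\|\ge1/C$. By (9), $|aw-u|^2\le S^2\bar V_N(x)\max_iV_N(x_i)/N$, whereas $|u|=S\|x\|$. Therefore

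$$\max_iV_N(x_i)=o(N)\quad\Longrightarrow\quad|\hat w-\hat x|\to0. \tag{12}$$

### 3.3. From error rates to stabilities

Theorem 1 controls the error rate, which depends only on the direction of $J$. To use (10) we need a single length for $J$ that suits nearly all patterns. We also cannot assume that the components of $J$ are of comparable size. The next lemma deals with both points.

**Lemma 1.** *Assume (A1), and let $\tau$ lie between two positive constants. If $I(J)\ge\tau S$, then some positive multiple $w$ of $J$ satisfies $F_\mu(w)\ge(\tau-o(1))S$ for all but $o(N)$ patterns. The error terms are uniform in $J$.*

*Proof.* We use Cramér's change of measure. For $w=\theta J$, let $Q_\mu$ have density $e^\ell$ with respect to the noise around $\zeta^\mu$, where $\ell=F_\mu(w)-w\cdot s$. This is a product measure. Its relative entropy, the $Q_\mu$-mean of $\ell$, has the form

$$D_\mu=\sum_id(w_i\zeta_i^\mu),\qquad0\le d\le L.$$

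Each single-input density $z$ lies in $[0,1/q]$, where $z\ln^2z\le CL(z\ln z-z+1)$. Hence the $Q_\mu$-variance of $\ell$ is at most $CLD_\mu$.

Put $\Delta_\mu=2\sqrt{CLD_\mu}$. The event $|\ell-D_\mu|\le\Delta_\mu$ has $Q_\mu$-probability at least $3/4$. If $F_\mu(w)\le D_\mu-\Delta_\mu$, this event implies $w\cdot s\le0$. Thus

$$F_\mu(w)>D_\mu-\Delta_\mu\qquad\text{or}\qquad\epsilon_\mu(J)\ge\tfrac34e^{-D_\mu-\Delta_\mu}. \tag{13}$$

Splitting $d$ into even and odd parts gives $D_\mu=D+\zeta^\mu\cdot v$, where $D$ and $v$ do not depend on $\mu$, and $|v|^2\le LD$. By (A1),

$$\sum_\mu(D_\mu-D)^2\le CNLD. \tag{14}$$

Let $\delta=(L/S)^{1/4}$, so that $\delta\to0$ and $\delta S\to\infty$. By Markov's inequality, $\epsilon_\mu(J)\le e^{-(\tau-\delta)S}$ for all but $o(N)$ patterns.

As a function of $\theta$, $D$ is continuous and starts from zero. For $\theta\to\infty$, $e^{-D_\mu}$ tends to the probability that $s_i=-\mathrm{sgn}\,J_i$ wherever $J_i\ne0$. This probability is at most $\epsilon_\mu(J)$. By (14), $D$ therefore cannot remain below $(\tau-3\delta)S$, and we choose $\theta$ with $D=(\tau-3\delta)S$.

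Again by (14), all but $o(N)$ patterns have $|D_\mu-D|\le\delta S$, and hence $\Delta_\mu\le C\delta^2S$. For all but $o(N)$ patterns the second alternative in (13) is then impossible. The first gives $F_\mu(w)\ge(\tau-5\delta)S$. ∎

We also need to repair small deficits in the stabilities without creating large connections.

**Lemma 2.** *Assume (A2). Suppose that $\|(k_0-Xx^0)_+\|\to0$, for some $k_0\ge1/C$ and some $x^0$ with bounded components. Then for every vector $b\ge0$ there is an $x'$ with $Xx'\ge b$ and $\max_i|x_i'|\le C\|b\|$.*

*Proof.* For $y\ge0$,

$$k_0\|y\|_1\le(X^{\sf T}y,x^0)+o(1)\|y\|\le C\|X^{\sf T}y\|_1+o(1)\|y\|.$$

With (A2) this gives $\|y\|\le C\|X^{\sf T}y\|_1$. Hence $(y,b)$ is at most the maximum of $(y,Xx')$ over the cube $|x_i'|\le C\|b\|$. By the minimax theorem, one $x'$ in this cube works for all $y\ge0$. ∎

### 3.4. Proof of theorem 2

Inserting a small multiple of the vector in (A3) into (10) gives $F^*\ge S/C$, and (11) gives $F^*\le CS$. Let $x^*$ correspond to $w^*$, and put $y=N\pi$. The concave function

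$$G(x)=\sum_\mu\pi_\mu F_\mu/S=(X^{\sf T}y,x)-\bar V_N(x)$$

has its maximum $F^*/S$ at $x^*$, so that $(X^{\sf T}y)_i=V_N'(x_i^*)$.

We first show that the embedding strengths are spread out. We have $(X^{\sf T}y,x^*)=\min_\mu(Xx^*)_\mu\le C$. By convexity, $|V_N'(x)|\le2xV_N'(x)+2V_N(1)$. Hence $\|X^{\sf T}y\|_1\le C$, and (A2) gives $\|y\|\le C$. Any set of $o(N)$ patterns therefore has total embedding strength $o(1)$.

Now let $I(J)\ge\tau S$, and take $w$ from lemma 1. It satisfies (11). Since $q\ln N\to0$, we have $\ln p=o(S)$, so $\epsilon_\mu(J)<1/2$ for *every* pattern. The field $w\cdot s$ has mean $a\,w\cdot\zeta^\mu$ and variance at most $|w|^2$. Chebyshev's inequality gives $a\,w\cdot\zeta^\mu\ge-2|w|$. By (8), (9) and (11),

$$F_\mu(w)\ge-CS\qquad\text{for all }\mu. \tag{15}$$

The exceptional patterns of lemma 1 thus lower $G$ by at most $o(1)$, and

$$\tau-o(1)\le G(x)\le F^*/S. \tag{16}$$

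Taking $\tau=\min\{I(J)/S,\,F^*/S+1\}$ for the best $J$ proves $\max_JI(J)=F^*+o(S)$.

Apply theorem 1 with $w^*$ and $f=F^*$, recalling that $|w^*|\le CS$. For $J_m$, the mean of $I$ is at least $F^*-o(S)$, while its maximum is $F^*+o(S)$. For the other two trained vectors, the mean of $\epsilon$ is at most $e^{1-F^*}$. In each case Markov's inequality proves (a). We may therefore take $\tau=F^*/S-o(1)$ from now on.

Setting one component of $x$ to zero changes $(X^{\sf T}y,x)$ by $o(1)$, by (V3), and lowers $\bar V_N$ by $V_N(x_i)/N$. As $G(x)$ is within $o(1)$ of its maximum, $\max_iV_N(x_i)=o(N)$. By (12), $|\hat J-\hat x|\to0$, and likewise $|\hat w^*-\hat x^*|\to0$.

If $\lambda>0$, then $G$ is strongly concave, so (16) gives $\|x-x^*\|\to0$. This is the first part of (b).

For the second part, note that $\max_i|J_i^G|=o(q)$ forces $\lambda=\infty$. Let $\kappa_N$ be the stability of $J^G$, which is bounded by (A1). The strongly concave function

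$$\Gamma(x)=\min_\mu(Xx)_\mu-2\|x\|^2 \tag{17}$$

is maximal at $x^G=\frac14\kappa_N\sqrt NJ^G$. Since $\max_i|cx_i^G|\to0$, we have $\bar V_N(x^G)=2\|x^G\|^2+o(1)$. Hence $\Gamma(x^*)\ge F^*/S\ge\Gamma(x^G)-o(1)$, and $\|x^*-x^G\|\to0$.

Finally let $\lambda=0$, and put $k=F^*/S$. By (V1), $k$ is at least the maximum of $\min_\mu(Xx)_\mu$ over the cube, minus $o(1)$. Lemma 1 and (15) give $\|(k-Xx)_+\|\to0$. By (V2), clipping $x$ to the cube changes it by $o(1)$ in norm. Lemma 2 removes the remaining deficits, and a rescaling by $1-o(1)$ returns the vector to the cube. This proves (c). ∎

## 4. Random patterns

In this section the $\zeta_i^\mu$ are independent unbiased signs, and $p/N\to\alpha\in(0,2)$. The condition $q\ln N\to0$ is no longer needed.

### 4.1. The three regimes

Let $g$ be a standard Gaussian variable, and define

$$\Phi_0(\kappa)=\mathrm{Prob}(g\le\kappa),\qquad\Phi_n(\kappa)=\mathbb E(\kappa-g)_+^n,\qquad H(r,k)=\left[\alpha\,\mathbb E(k-rg)_+^2\right]^{1/2}.$$

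The function $H$ is convex and homogeneous. For $r>0$ and $\kappa=k/r$ its partial derivatives are $H_r=\Phi_0\sqrt{\alpha/\Phi_2}$ and $H_k=\Phi_1\sqrt{\alpha/\Phi_2}$, both positive.

The limit of (10) will be the following problem, of a type familiar for Gaussian patterns [14, 15]. It involves a function $x(g)$, with $\|x\|^2=\mathbb Ex^2$, and a number $k\ge0$:

$$e_\lambda=\max\left\{k-\mathbb EV(x)\ :\ \mathbb E[gx]\ge H(\|x\|,k)\right\}. \tag{18}$$

The constraint defines a closed convex cone on which $k\le\|x\|/\sqrt\alpha$. The maximum therefore exists by weak compactness. Since $H(r,0)=r\sqrt{\alpha/2}<r$, a small multiple of a truncation of $g$ shows that $e_\lambda>0$.

The maximizer is unique. Indeed, the constraint is an equality at every maximizer, including the midpoint of two maximizers. As $H_r>0$, the two must lie on one ray. Along a ray the objective is strictly concave if $\lambda>0$, and strictly increasing where finite if $\lambda=0$.

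Write $(x_\lambda,k_\lambda)$ for the maximizer, $r=\|x_\lambda\|$ and $\kappa=k_\lambda/r$. By convexity it is characterized by the first-order conditions

$$\Phi_1V'(x_\lambda)+\Phi_0\frac{x_\lambda}r=\sqrt{\frac{\Phi_2}\alpha}\;g,\qquad\mathbb E[gx_\lambda]=r\sqrt{\alpha\Phi_2}, \tag{19}$$

where $V'$ is a subgradient if $\lambda=0$. There are three cases.

- For $\lambda=\infty$, $x_\lambda$ is proportional to $g$, and (19) reduces to Gardner's equation $\alpha\Phi_2(\kappa)=1$. Here $e_\infty=\kappa^2/8$.
- For $0<\lambda<\infty$, we have $V'(x)=2\lambda\sinh2x$. Then $x_\lambda$ grows only logarithmically with $g$, so its distribution is not Gaussian.
- For $\lambda=0$, $x_0$ is $g/g_0$ clipped to $[-1,1]$, and $e_0=\kappa r$. Gaussian integration by parts reduces (19) to

$$\mathrm{Prob}(|g|<g_0)=\alpha\Phi_0(\kappa),\qquad\mathbb E\min(g^2,g_0^2)=\frac{\alpha\Phi_0(\kappa)^2}{\Phi_2(\kappa)}. \tag{20}$$

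**Theorem 3.** *Let the patterns be random as above, with $0<\alpha<2$, $q\to0$ and $q\sqrt N\to\lambda\in[0,\infty]$. The trained connections $J$ have the following properties, in probability over patterns and training.*

*(a) Each of $I(J)/S$, $\max_{J'}I(J')/S$ and $F^*/S$ tends to $e_\lambda$, and $|\hat J-\hat w^*|\to0$.*

*(b) The empirical distribution of the numbers $\sqrt N\hat J_i$ converges to the distribution of $x_\lambda(g)/r$. For $\lambda=0$ this limit has two atoms, at the ends of its support, with total weight $1-\alpha\Phi_0(\kappa)>0$.*

*(c) If $\lambda=\infty$, then $|\hat J-J^G|\to0$. If $\lambda<\infty$, then $|\hat J-J^G|$ stays bounded away from zero.*

*(d) We have $\rho_{\max}/\sqrt N\to e_0/2$, whereas $\rho(J^G)/\sqrt N\to0$. If $\ln(1/q)/\ln N\to\infty$, then $\rho(J)/\rho_{\max}\to1$.*

For example, at $\alpha=1$ equations (20) give $\kappa\approx0.39$ and $g_0\approx0.94$. About 35% of the connections then lie at the two extreme values, and $\rho_{\max}\approx0.14\sqrt N$. As $\alpha\to0$ the fraction at the extreme values tends to one.

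### 4.2. The distribution of the connections

For a vector $x$, let $x^\uparrow(g)$ be the non-decreasing function of $g$ whose distribution is the empirical distribution of the $x_i$. Let $h(x,k)=\|(k-Xx)_+\|_1$. The following lemma is proved in appendix A. Both parts hold with probability tending to one.

**Lemma 3.** *(i) Fix $R,\delta>0$ and a sequence $b_N=o(\sqrt N)$. There is an $\eta>0$ such that every pair with $\|x\|\le R$, $0\le k\le R$, $\max_i|x_i|\le b_N$ and $h(x,k)\le\eta$ satisfies*

$$\mathbb E[gx^\uparrow]\ge H(\|x\|,k)-\delta.$$

*(ii) Let a bounded function $\chi(g)$ and a number $k>0$ satisfy the constraint in (18), with $\mathbb EV(\chi)<\infty$. Then some vector $x$ has*

$$\max_i|x_i|\le\sup|\chi|,\qquad\bar V(x)\le\mathbb EV(\chi)+o(1),\qquad\|(k-Xx)_+\|=o(1).$$

We now prove (a) and (b). By passing to subsequences, we may regard the patterns as a fixed sequence for which (A1), (A2) and lemma 3 hold.

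*Lower bound.* Truncating $x_\lambda$ gives bounded functions with values in (18) arbitrarily close to $e_\lambda$. Take the corresponding vector from lemma 3(ii). It satisfies the hypothesis of lemma 2, so its deficits can be removed by changing each component by $o(1)$. If $\lambda=0$, we rescale the result into the cube. By (10) and (V1),

$$F^*/S\ge e_\lambda-o(1). \tag{21}$$

This construction also proves (A3).

*Upper bound and rigidity.* Let $b_N=\max(\beta/c,\ln N)$. Call a sequence of pairs $(x,k)$ *admissible* if $\|x\|$ and $k\ge0$ are bounded, $\max_i|x_i|\le b_N$, and $h(x,k)\to0$. We claim that every admissible sequence satisfies

$$\limsup\,[k-\bar V_N(x)]\le e_\lambda. \tag{22}$$

We also claim that $x^\uparrow\to x_\lambda$ in $L^2$ whenever $k-\bar V_N(x)\to e_\lambda$. In that case we call the sequence *optimal*.

By Helly's theorem, every subsequence has a further subsequence on which $x^\uparrow$ converges almost everywhere, and weakly in $L^2$, to some $\chi$. We may assume also that $k\to k'$ and $\|x\|\to r'\ge\|\chi\|$. Lemma 3(i), and Fatou's lemma with (V1), give

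$$\mathbb E[g\chi]\ge H(r',k')\ge H(\|\chi\|,k'),\qquad\liminf\bar V_N(x)\ge\mathbb EV(\chi).$$

This proves (22). For an optimal sequence, $(\chi,k')$ must be the maximizer of (18). Its constraint is an equality, so $r'=\|\chi\|$ and the convergence is strong.

*Conclusion.* If $I(J)\ge\tau S$, lemma 1 and (11) give an admissible pair with $k=\tau-o(1)+\bar V_N(x)$. Here the $o(N)$ exceptional patterns contribute $o(1)$ to $h$, by (A1) and the Cauchy–Schwarz inequality. Hence (22) bounds $\max_JI(J)/S$ by $e_\lambda+o(1)$. Together with (21) and theorem 1, used as in section 3.4, this proves the three limits in (a).

The vector $x$ associated with the trained connections is therefore optimal, and so is $x^*$. Since $h$ and $V_N$ are convex, their midpoint is optimal too. All three norms tend to $r$, and the parallelogram law gives $\|x-x^*\|\to0$.

Setting one component to zero preserves admissibility. By (22), optimal sequences thus have $\max_iV_N(x_i)=o(N)$. Now (12) transfers our conclusions from $x$ and $x^*$ to $\hat J$ and $\hat w^*$. This proves (a) and (b).

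### 4.3. Comparison with maximal stability

Appendix B shows that $\max_i|J_i^G|\le C\sqrt{\ln N/N}$. Hence $x^G$, with $k=\min_\mu(Xx^G)_\mu$, is admissible.

Let $\lambda=\infty$. The proof of (22) also applies with $2x^2$ in place of $V_N$, and gives $\Gamma(x^G)\le e_\infty+o(1)$. On the other hand, $\Gamma(x^*)\ge F^*/S\to e_\infty$. The strong concavity of (17) yields $\|x^*-x^G\|\to0$, which is the first part of (c).

In particular, the empirical distribution of the $\sqrt NJ_i^G$ tends to a standard Gaussian. This statement does not involve $q$. For $\lambda<\infty$ the limit in (b) is different, and the second part of (c) follows.

For any $J$ with radius $\rho$ we have

$$q^{\rho+1}(1-q)^N/p\le\epsilon(J)\le(Nq)^{\rho+1}.$$

If $L/\ln N\to\infty$, this gives $I(J)=(1+o(1))(\rho+1)L+O(\ln N)$ uniformly in $J$, while $S\sim\frac12L\sqrt N$. Part (a) then proves the statements in (d) about $\rho_{\max}$ and $\rho(J)$.

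It remains to consider $J^G$. Fix $A>0$ and let $U=\{i:|J_i^G|\ge A/\sqrt N\}$. By the Gaussian limit, $U$ contains a finite fraction of the inputs. By (A1), some pattern has

$$|J^G\cdot\zeta^\mu|\le C,\qquad\Big|\sum_{i\in U}\zeta_i^\mu\,\mathrm{sgn}\,J_i^G\Big|\le C\sqrt N,$$

with $C$ independent of $A$. This pattern agrees in sign with $J^G$ on at least a third of $U$. Flipping $\lceil C\sqrt N/A\rceil$ of those inputs causes an error. Since $A$ is arbitrary, $\rho(J^G)=o(\sqrt N)$. This completes the proof of theorem 3. ∎

## 5. Discussion

Under weak noise the perceptron rule never stops. Nevertheless, in the settings of theorems 2(b) and 3, the direction of its connections concentrates on (7). For random patterns the Hebbian sums in (7) are of order $N^{-1/2}$, so the argument of the inverse hyperbolic sine is of order $1/(q\sqrt N)$. This explains the three regimes.

When many more than $\sqrt N$ inputs are flipped, the function acts linearly, and one recovers the weighted Hebb rule and maximal stability of [3]. When far fewer are flipped, it acts as a clipping operation. The rule then optimizes stability subject to a bound on the individual connections, a problem that Krauth and Mézard [8] proposed to solve by linear programming. Connections that are partly binary thus arise from the noise alone.

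The difference matters for error correction. With $q\to0$ taken first, the rule corrects every set of flips up to a size of order $\sqrt N$, which Gardner's connections cannot do. The corollary in section 2 also applies to each neuron of an attractor network separately. At fixed $N$, training with vanishing noise therefore gives the largest radius within which the stored patterns can be retrieved in one step.

The results have limits. They concern the direction of $J$, at a typical time or in the stationary state. They do not cover fixed $q>0$, or random outputs with $\alpha\ge2$. Finally, although slightly more than order $N$ corrections suffice, our bound on the number of presentations is $N|w^*|^2e^{F^*}$. For random patterns this is polynomial when $q$ is of order $1/\ln N$, but exponential in $\sqrt N$ at the crossover.

## Appendix A. Proof of lemma 3

*Gaussian patterns.* Suppose first that $\sqrt NX$ has independent standard Gaussian entries. For a compact set $\mathcal K$ of pairs $(x,k)$ and a compact set $Y\subset\mathbb R^p$, put

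$$W=\min_{\mathcal K}\max_{y\in Y}\,(y,k-Xx),\qquad W'=\min_{\mathcal K}\max_{y\in Y}\left[(y,k-\|x\|z)-\|y\|(\mathbf g,x)\right].$$

Here $z\in\mathbb R^p$ and $\mathbf g\in\mathbb R^N$ are independent standard Gaussian vectors. The Gaussian min–max theorem [19, 20] states that $\mathrm{Prob}(W<t)\le2\,\mathrm{Prob}(W'\le t)$. If $k$ is fixed and both sets are convex, then also $\mathrm{Prob}(W>t)\le2\,\mathrm{Prob}(W'\ge t)$.

For (i), let $\mathcal K$ consist of the pairs within the stated bounds on $x$ and $k$ for which $\mathbb E[gx^\uparrow]\le H(\|x\|,k)-\delta$. Since $\mathbb E[gx^\uparrow]\ge0$, we have $H\ge\delta$ on $\mathcal K$. By the rearrangement inequality, $(\mathbf g,x)\le\mathbb E[gx^\uparrow]+o(1)$ uniformly.

For a large constant $A$, the vector $\min\{(k-\|x\|z)_+,A\}$ has norm at least $H-\delta/4$ throughout $\mathcal K$, with probability tending to one. After normalization it belongs to

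$$Y=\{y:0\le y\le2A/\delta,\ \|y\|\le1\}.$$

Thus $W'>\delta/2$ with probability tending to one, and hence $\min_{\mathcal K}h\ge\delta^2/(4A)$ with probability tending to one.

For (ii), take $Y=[0,1]^p$, so that $W=\min_{\mathcal K}h$. Fix $k$, and let $\mathcal K$ be the convex set defined by $\max_i|x_i|\le\sup|\chi|$ and $\bar V(x)\le\mathbb EV(\chi)+\delta$. The choice $x_i=\chi(\mathbf g_i)$ gives $W'\le o(1)$. Hence $\min_{\mathcal K}h\to0$ in probability.

*Binary patterns.* We transfer both conclusions by an interpolation of Lindeberg type [16, 21]. Replace $\mathcal K$ by a net of mesh $\gamma$ with at most $(C/\gamma)^{N+1}$ points. Replace $t_+$ by a function $\phi(t)$ within $\gamma$ of it, whose first three derivatives are bounded. For a sufficiently large constant $B$, the quantity

$$\Psi=-\frac1{BN}\ln\sum_{\rm net}\exp\Big[-B\sum_\mu\phi\big(k-(Xx)_\mu\big)\Big]$$

differs from $\min_{\mathcal K}h$ by $O(\gamma)$ whenever (A1) holds.

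Let $\omega$ be a smooth test function, bounded together with its derivatives. Direct differentiation gives

$$\left|\frac{\partial^3\omega(\Psi)}{(\partial\zeta_i^\mu)^3}\right|\le CN^{-5/2}\,[\,|x_i|^3\,],$$

where square brackets denote the Gibbs average over the net. Changing one entry $\zeta_i^\mu$ by a bounded amount changes the Gibbs weights by a bounded factor.

Interpolate the entries as $\sqrt t\,\zeta_i^\mu+\sqrt{1-t}\,\tilde\zeta_i^\mu$, with $\tilde\zeta$ Gaussian. For an unbiased sign $\zeta$ and a smooth function $f$,

$$|\mathbb E\,\zeta f(\zeta)-\mathbb Ef'(\zeta)|\le\sup_{[-1,1]}|f''|.$$

For a Gaussian variable the left-hand side vanishes. The second derivatives therefore cancel in the $t$-derivative of $\mathbb E\,\omega(\Psi)$. What remains is at most

$$CN^{-5/2}\sum_{\mu,i}\mathbb E[\,|x_i|^3\,]\le Cb_N/\sqrt N\to0,$$

where $b_N=\sup|\chi|$ in case (ii). Letting $\gamma\to0$ transfers both statements about $\min_{\mathcal K}h$ to binary patterns. This proves (i).

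For (ii) we must still replace $\|\cdot\|_1$ by $\|\cdot\|$. Write $b=(k-Xx)_+$, and draw $x$ from the net with weights proportional to $\exp(-B\sum_\mu b_\mu)$. The Gibbs average of $\|b\|_1$ is at most

$$\min_{\mathcal K}h+C\gamma+CB^{-1}\ln(C/\gamma),$$

which can be made arbitrarily small.

The factor $e^{-Bb_\mu}$ decreases with $b_\mu$, so omitting it can only increase the Gibbs average of $b_\mu^4$. Without this factor, $x$ is independent of $\zeta^\mu$ and $\mathbb Eb_\mu^4\le C$. Hölder's inequality,

$$\|b\|^2\le\|b\|_1^{2/3}\Big(N^{-1}\sum_\mu b_\mu^4\Big)^{1/3},$$

now shows that $\|b\|$ can be made arbitrarily small in probability. Letting $\delta\to0$ slowly proves (ii). ∎

## Appendix B. Two properties of random patterns

*Conditions (A1) and (A2).* Let $p=O(N)$. Condition (A1) is the standard bound on the norm of a matrix with independent sub-Gaussian entries [22].

For fixed $y$ with $\|y\|=1$, the components of $X^{\sf T}y$ are independent and sub-Gaussian. They have variance one and fourth moment at most three, so their mean absolute value is at least $1/\sqrt3$. Thus $\|X^{\sf T}y\|_1\ge1/2$, except with probability $e^{-N/C}$. For small $\delta$, a union bound over supports and nets gives $\|X^{\sf T}y\|_1\ge\|y\|/3$ for all $y$ with at most $\delta N$ non-zero components.

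Write a general $y$ as $y'+y''$, where $y'$ contains the components that exceed $\|y\|_1/\delta$ in absolute value. There are at most $\delta N$ of these, and $\|y''\|\le\|y\|_1/\sqrt\delta$. Hence

$$\|y'\|\le3\|X^{\sf T}y\|_1+C\|y''\|,$$

which gives (A2). Both conditions are invariant under sign changes of the rows, so they hold for all tasks at once.

*The components of $J^G$.* In the setting of section 4, the stability $\kappa_N$ lies between two positive constants, by (A1) and (A3). By convex duality, $\kappa_NJ^G$ is the point of the convex hull of the patterns nearest to the origin.

Delete input $i$. Let $\kappa'\le\kappa_N$ be the new distance from the origin to the convex hull. Let $\pi'$ be weights representing the new nearest point, chosen independently of the deleted column. Condition (A2), applied to $y=N\pi'$, gives $|\pi'|^2\le C/N$. By Hoeffding's inequality we have, simultaneously for all $i$ and with probability tending to one,

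$$\kappa_N^2\le\kappa'^2+\Big(\sum_\mu\pi'_\mu\zeta_i^\mu\Big)^2\le\kappa'^2+\frac{C\ln N}N.$$

The maximally stable unit vector $J'$ of the reduced problem has $J_i'=0$ and $J'\cdot\zeta^\mu\ge\kappa'$ for all $\mu$. Hence $J'\cdot J^G\ge\kappa'/\kappa_N$, and

$$(J_i^G)^2\le1-\kappa'^2/\kappa_N^2\le\frac{C\ln N}N.$$
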